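# On stochastic expansions for functional principal components with closely spaced eigenvalues

Claude

*Autonomous unpublished manuscript*

**Summary.** Taylor expansions of empirical eigenfunctions require the corresponding eigenvalue to be well separated from its neighbours. For polynomially decreasing eigenvalues, existing theory therefore stops short of component $j=n^{1/2}$, where $n$ is the sample size. We construct expansions that go further, by truncating the Hoeffding decompositions of the empirical Fredholm determinant and its first minor. If the standardized scores have bounded fourth moments, we bound the remainder of every order in terms of a smoothed sum of inverse spacings. This sum must be small relative to $n$, but it is finite even at ties. The bound for eigenfunctions also involves empirical spacings, which we eliminate for Gaussian data. For a Gaussian process with eigenvalues of size $k^{-a}$ and spacings of size at least $k^{-a-1}$, the expansion of order $m<j$ has remainder $[O_p(1)\,j^2/\{(m+1)n\}]^{(m+1)/2}$ whenever $j^2=o\{(m+1)n\}$. Every $j=o(n)$ is then within reach. For trigonometric eigenfunctions the same bound holds in the supremum norm.

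*Keywords*: Eigenfunction; Eigenvalue; Fredholm determinant; Hoeffding decomposition; Principal component analysis; Spacing; Ties

## 1. Introduction

Much of the theory of functional principal component analysis rests on approximating the empirical eigenvalues $\hat\theta_j$ and eigenfunctions $\hat\psi_j$ by simpler statistics. Theorem 2 of Hall and Hosseini-Nasab (2006) does this with terms of sizes $n^{-1/2}$ and $n^{-1}$, and bounds the remainder uniformly in the argument of $\hat\psi_j$. It applies when the error in the covariance estimator is at most half the distance from the true eigenvalue $\theta_j$ to its nearest neighbour. For Brownian motion this restricts $j$ to order $n^{1/6}$, and the bound on the remainder is of order at least $j^{10}n^{-3/2}$.

Later work has enlarged the range, but Taylor expansion meets an obstacle at $j=n^{1/2}$. For Gaussian data, the linear term in the expansion of $\hat\psi_j$ has mean squared norm
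$$(n-1)n^{-2}\sum_{k\ne j}\theta_j\theta_k(\theta_j-\theta_k)^{-2}.$$
This is of size $j^2/n$ if $\theta_k=k^{-a}$, whereas $\hat\psi_j$ has norm 1.

In this paper we expand different objects. The numbers $1/\hat\theta_j$ are the zeros of a Fredholm determinant, and the eigenprojections are ratios involving its first minor. In Section 2.1 we write the determinant and the minor as sums of explicit $U$-statistics, of sizes $1,n^{-1/2},n^{-1},\ldots$. We truncate these sums at order $m$, and only then take zeros and ratios. Sections 2.2 and 2.3 bound the resulting errors without assuming that any population spacing is positive. Close neighbours of $\theta_j$ increase the order that our bounds require, but they do not invalidate the expansion.

Section 3 treats polynomial decay. For Brownian motion, the second-order remainder is $O_p(j^3n^{-3/2})$ in the supremum norm when $j=o(n^{1/2})$. For any $j=o(n)$, the remainder tends to 0 as soon as $m$ is of larger order than $j^2/n$. Proofs are in Appendix A.

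The theory behind the original expansions is developed by Hall and Hosseini-Nasab (2009). Relative spacings were exploited by Mas and Ruymgaart (2015), Jirak (2016) and Jirak and Wahl (2023). The closest earlier result is that of Wahl (2019), who bounded Taylor remainders of every order; see also Stankewitz and Wahl (2026). For Gaussian data with $\theta_k=k^{-a}$, Wahl's condition amounts to $j^2\log j\le cn$, and his Hilbert–Schmidt bound is of order $(j^2\log j/n)^{(m+1)/2}$ for fixed $m$. Dinh *et al.* (2026) allow arbitrary spacings inside a separated leading block of bounded dimension, under a condition like our (2.4). Supremum norm results were given by Holzmann and Wilk (2026) for fixed $j$, and by Zhou *et al.* (2022) for discretely observed curves and $j$ up to order $n^{1/(2a+2)}$.

Several of our tools are borrowed. Replacing a perturbation series by the series of Fredholm (1903) is a classical device in scattering theory (Jost and Pais, 1951). That a determinant is affine in each rank one summand is central to Marcus *et al.* (2015). Bordenave *et al.* (2022) used moments of a characteristic polynomial to locate its zeros. Our treatment of empirical spacings uses Wishart integration by parts (Haff, 1979), and is in the spirit of the bounds of Aizenman *et al.* (2017) for Gaussian perturbations of arbitrary matrices.

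## 2. Construction and accuracy of the expansions

### 2.1. Construction

Let $X_1,\ldots,X_n$ be independent copies of a random function $X$ on $[0,1]$, with $E\|X\|^2<\infty$, where $\|\cdot\|$ is the $L_2$-norm. Let $\theta_1\ge\theta_2\ge\ldots$ be the positive eigenvalues of its covariance operator $K$, with orthonormal eigenfunctions $\psi_k$. Ties are permitted. The standardized scores are $\eta_{ik}=\theta_k^{-1/2}\int(X_i-EX)\psi_k$, and we always assume that their fourth moments are bounded in $k$.

The operator $\hat K$, with kernel $n^{-1}\sum_i\{X_i(s)-\bar X(s)\}\{X_i(t)-\bar X(t)\}$, has eigenvalues $\hat\theta_1\ge\hat\theta_2\ge\ldots$ and orthonormal eigenfunctions $\hat\psi_k$. To avoid choosing signs we work with the projections $\hat P_kf=(\int f\hat\psi_k)\hat\psi_k$. The Fredholm determinant and first minor are
$$D(\nu)=\prod_k(1-\nu\hat\theta_k),\qquad G(\nu)=\sum_k\hat\theta_k\hat P_k\prod_{l\ne k}(1-\nu\hat\theta_l).$$
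If $\hat\theta_j$ is positive and simple, then
$$D(1/\hat\theta_j)=0,\qquad \hat P_j=-G(1/\hat\theta_j)/D'(1/\hat\theta_j).\tag{2.1}$$

To allow for centring, put $\eta_{i0}=1$, $\eta_i=(\eta_{ik})_{k\ge0}$ and $Z_i=\eta_i\eta_i^{\mathrm T}-I$. For two lists $\alpha$ and $\gamma$, each of $s\le n$ distinct non-negative integers, define
$$U_{\alpha,\gamma}=\frac{(n-s)!}{n!}\sum_{i_1,\ldots,i_s\ \mathrm{distinct}}\det\big\{(Z_{i_a})_{\alpha_a\gamma_b}\big\}_{a,b\le s}.$$
This is a completely degenerate $U$-statistic of order $s$, and is $O_p(n^{-s/2})$. We take it to be 1 if $s=0$, and 0 if $s>n$. Juxtaposition denotes concatenation of lists, and $\bar U_{\alpha,\gamma}=U_{\alpha,\gamma}+U_{0\alpha,0\gamma}$.

The letters $A$ and $T$ denote finite sets of positive integers, listed in increasing order, and $\theta_A=\prod_{k\in A}\theta_k$. Let $\langle\cdot\rangle$ be the linear functional on power series in $\zeta$ given by $\langle\zeta^s\rangle=\prod_{i=1}^s(1-i/n)$. Writing $G_{kl}=\int\psi_k\,G\psi_l$, we show in Appendix A.1 that
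$$D(\nu)=\sum_A\theta_A\Big\langle(-\nu\zeta)^{|A|}\prod_{i\notin A}(1-\nu\zeta\theta_i)\Big\rangle\bar U_{A,A},\tag{2.2}$$
$$G_{kl}(\nu)=(\theta_k\theta_l)^{1/2}\sum_{A\not\ni k,l}\theta_A\Big\langle\zeta(-\nu\zeta)^{|A|}\prod_{i\notin A\cup\{k,l\}}(1-\nu\zeta\theta_i)\Big\rangle(\delta_{kl}\bar U_{A,A}+\bar U_{kA,lA}).\tag{2.3}$$

Let $D_m$ and $G_m$ be obtained by retaining only the $U$-statistics of order at most $m$. They are the Hoeffding projections of $D$ and $G$, that is, the best mean square approximations by sums of functions of $m$ curves. Imitating equation (2.1), let $1/\hat\theta_{jm}$ be a zero of the polynomial $D_m$ that is nearest to $1/\hat\theta_j$, and put
$$\hat P_{jm}=-G_m(1/\hat\theta_{jm})/D_m'(1/\hat\theta_{jm}).$$
The only role of $\hat\theta_j$ here is to label a zero. We study the remainders
$$\Delta_\theta=|\hat\theta_j/\hat\theta_{jm}-1|,\qquad \Delta_2=\|\hat P_{jm}-\hat P_j\|_{\mathrm{HS}},\qquad\Delta_\infty=\sup_{\|f\|\le1}\|(\hat P_{jm}-\hat P_j)f\|_\infty .$$
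Here HS denotes the Hilbert–Schmidt norm and $\|\cdot\|_\infty$ the essential supremum, and a remainder is infinite if it is undefined. Thus $\hat P_{jm}f$ equals the multiple $(\int f\hat\psi_j)\hat\psi_j$ of the empirical eigenfunction, with uniform error at most $\Delta_\infty\|f\|$.

### 2.2. Bounds on the remainders

Write $[Y]_q=(E|Y|^q)^{1/q}$, and let $|c|_p$ be the $\ell_p$-norm of the entries of a sequence or array $c$. Assume that, for some $q\ge2$, $p\in\{1,2\}$ and $\kappa<\infty$,
$$\Big[\sum_{k,l\ge1}c_{kl}(\eta_{1k}\eta_{1l}-\delta_{kl})\Big]_q\le\kappa|c|_p\quad\text{for all finitely supported real arrays }c.\tag{2.4}$$
For $p=1$ this says only that the scores have bounded moments of order $2q$. That is weaker than condition (A.1) of Hall and Hosseini-Nasab (2006). The case $p=2$ holds, for example, if the scores are also independent (Whittle, 1960).

Fix $j$ and a resolution $0<h\le1/100$. With $\mathrm i=\sqrt{-1}$, put
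$$\lambda=(1+\mathrm ih)\theta_j,\qquad\rho_k=\frac{\theta_k}{\lambda-\theta_k},\qquad w_k^2=\frac{\theta_j\theta_k}{(\theta_j-\theta_k)^2+h^2\theta_j^2},$$
where $w_k>0$. Choose any $N$ satisfying the first relation below, and define $\varepsilon$ and $M$ by the others:
$$N\ge j+|w|_2^2+|\rho|_p^2,\qquad\varepsilon=(N/n)^{1/2},\qquad M=h^2N.\tag{2.5}$$
The sums include $k=j$, so $M\ge1$. The expansion parameter is $\varepsilon$, in which relative spacings below $h$ have in effect been raised to $h$. The quantity $M$ acts as a multiplicity: the set
$$B=\{k:|\log(\theta_k/\theta_j)|<8h\}$$
has at most a constant multiple of $M$ elements, because $hw_k$ is bounded below on it.

Empirical spacings enter through the observable quantity
$$\hat\Pi=\prod_{k\ne j}\min\{1,h^{-1}|\log(\hat\theta_k/\hat\theta_j)|\}.$$
For the supremum norm we need the non-random constant
$$\Gamma=N^{-1/2}\bigg\{\sup_\chi\Big[\,\big\|\textstyle\sum_kw_k\chi_k\psi_k\big\|_\infty\Big]_q+\Big(\sum_k|\rho_k|^2\|\psi_k\|_\infty^2\Big)^{1/2}\bigg\}.$$
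The supremum is over finite families of complex random variables $\chi_k$ such that $[\sum c_k\chi_k]_q\le|c|_p$ for all complex $c$. That supremum never exceeds $\sum_kw_k\|\psi_k\|_\infty$.

**Theorem 1.** Assume condition (2.4). There is a constant $C$, depending only on $q$ and $\kappa$, with the following property. Let $u\ge1$ and put
$$R_m=u\,e^{CM}(C\varepsilon)^{m+1}.$$
With probability at least $1-u^{-q}-(C\varepsilon)^q$, we have $\hat\theta_j>0$, and the following statements hold for all $m\ge0$.

(a) If $R_m\le1$, then $\Delta_\theta\le hR_m^{1/(CM)}$. Moreover, each zero $\nu$ of $D_m$ with $|\hat\theta_j\nu-1|\le h$ then satisfies $|\hat\theta_k\nu-1|\le hR_m^{1/(CM)}$ for some $k$.

(b) If $R_m\le\hat\Pi^2$, then $1/\hat\theta_{jm}$ is a real, simple zero of $D_m$, and
$$\Delta_\theta\le hR_m/\hat\Pi,\qquad\Delta_2\le R_m/\hat\Pi^3,\qquad\Delta_\infty\le\Gamma R_m/\hat\Pi^3.$$

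(c) At most $|B|-1$ factors of $\hat\Pi$ differ from 1.

Part (a) involves no empirical spacings, and shows that truncation creates no spurious zeros near $1/\hat\theta_j$.

The classical setting corresponds to small $h$. If $\theta_j$ is simple, let $N_0$ be the lower bound for $N$ in expression (2.5), computed with $h=0$ and with $k=j$ omitted. We may take $h=N_0^{-1/2}/100$ and $N=4h^{-2}$. Then $M=4$ and $B=\{j\}$, so $\hat\Pi=1$ by part (c). Hence, for fixed $m$ and $N_0=o(n)$,
$$N_0^{1/2}\Delta_\theta+\Delta_2=O_p\{(N_0/n)^{(m+1)/2}\},$$
and $\Delta_\infty$ obeys the same bound multiplied by $\Gamma$. Larger values of $h$ reduce $\varepsilon$, and allow us to treat cases where $N_0/n$ is large or infinite.

### 2.3. Gaussian data

For Gaussian data, sampling variation keeps the empirical eigenvalues apart, however close the population values are. This removes $\hat\Pi$ from the bounds.

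**Theorem 2.** Let $X$ be Gaussian, and take $p=2$ and any $q\ge2$. There is a constant $C$, depending only on $q$, such that with probability at least $1-C\varepsilon$ we have $\hat\Pi\ge\varepsilon^{CM}$ and
$$\Delta_\theta\le hR_m^*,\qquad\Delta_2\le R_m^*,\qquad\Delta_\infty\le\Gamma R_m^*$$
for every $m$ for which $R_m^*=(C\varepsilon)^{m+1}\varepsilon^{-CM}$ does not exceed 1.

Thus, when $\varepsilon$ is small, a number of terms proportional to $M$ suffices to resolve the eigenvalues near $\theta_j$. Each further term multiplies the bound by $C\varepsilon$.

## 3. Polynomially decreasing eigenvalues

Let $a>1$, and consider the two conditions
$$\theta_k\le C_0k^{-a}\quad\text{and}\quad\theta_k-\theta_{k+1}\ge C_0^{-1}k^{-a-1}\quad\text{for all }k,\tag{3.1}$$
$$\theta_k=C_0k^{-a}\{1+O(k^{-1})\}.\tag{3.2}$$
Condition (3.2) allows infinitely many ties, such as the pairs that arise for stationary periodic processes. Call the eigenfunctions *trigonometric* if $\psi_k(t)=2^{1/2}\cos\{(k+c_1)\pi t+c_2\}$ for constants $c_1$ and $c_2$. Examples satisfying condition (3.1) include Brownian motion, the Brownian bridge and the simulation models of Hall and Hosseini-Nasab (2006).

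**Theorem 3.** Let $j\ge1$ and $m\ge0$ depend on $n$ in such a way that
$$\tau=j\,\{n\min(m+1,j)\}^{-1/2}\to0.$$

(a) Assume condition (3.1). Suppose either that $X$ is Gaussian, or that condition (2.4) holds with $p=2$ and $j=o(n^{1/2})$. Then
$$\{\max(j\Delta_\theta,\Delta_2)\}^{1/(m+1)}=O_p(\tau).$$

(b) Assume condition (3.2), and that $X$ is Gaussian. There is a constant $m_0$ such that, if $m\ge m_0$, then $\max(j\Delta_\theta,\Delta_2)\le\tau^{m/2}$ with probability tending to 1.

(c) For trigonometric eigenfunctions, $\Delta_\infty$ may be included in both maxima. In the non-Gaussian case we require for this that $q>\max\{2,2/(a-1)\}$.

For fixed $m$, part (a) gives $\Delta_2=O_p\{(j^2/n)^{(m+1)/2}\}$ throughout $j=o(n^{1/2})$. If the scores are independent, four moments suffice. For Gaussian data and $j$ of exact order $n^{1/2}$, the remainders tend to 0 however slowly $m$ diverges. For $j=n^{2/3}$ it is enough that $m/n^{1/3}\to\infty$.

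## 4. Conclusions

Truncating the Fredholm determinant and minor, before solving for the eigenvalues and eigenprojections, gives approximations of every order that tolerate close and tied eigenvalues. For Gaussian processes satisfying condition (3.1) or (3.2), they reach every component $j=o(n)$.

The results have limits. The approximations are zeros and ratios of polynomial statistics, and are not themselves polynomials. For non-Gaussian data beyond the classical range, the eigenfunction bounds retain the factor $\hat\Pi$. With arbitrarily dependent scores, that is $p=1$, we allow ties but do not pass $j=n^{1/2}$. Finally, we have shown that an order larger than $j^2/n$ suffices, but not that it is necessary.

## Appendix A: Proofs

Rescale so that $\theta_j=1$. The positive constants $C$ and $c$ may change from line to line. Until Appendix A.6 they depend only on $q$ and $\kappa$. We may assume that $\varepsilon$ is below any such constant, since otherwise theorems 1 and 2 are void for large $C$.

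If $\theta_k\le2$, then $|\rho_k|$ and $|\rho_k|^2$ are at most $2w_k^2$. If $\theta_k>2$, then $k<j$ and $|\rho_k|\le2$. Therefore
$$|\rho|_1+|\rho|_2^2\le C(j+|w|_2^2)\le CN.\tag{A.1}$$

### A.1. Derivation of equations (2.2) and (2.3)

Let $S=n^{-1}\sum_i\eta_i\eta_i^{\mathrm T}$, and let $\hat S$ be the centred sample covariance matrix of the scores. Since $\hat S$ is the Schur complement of $S_{00}=1$, we have $\det\hat S_{\alpha,\gamma}=\det S_{0\alpha,0\gamma}$.

If $\alpha$ has length $s$, expand the last determinant by linearity in its $s+1$ rows. Terms that use one observation twice have proportional rows, and vanish. The other terms form a fraction $\langle\zeta^s\rangle$ of the total. In them, write $\eta_i\eta_i^{\mathrm T}=I+Z_i$ and expand again. A row taken from $I$ either deletes the matching row and column, or is zero if there is no matching column. Hence, for $k,l\notin T$,
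$$\det\hat S_{T,T}=\langle\zeta^{|T|}\rangle\sum_{A\subset T}\bar U_{A,A},\qquad\det\hat S_{kT,lT}=\langle\zeta^{|T|+1}\rangle\sum_{A\subset T}(\delta_{kl}\bar U_{A,A}+\bar U_{kA,lA}).\tag{A.2}$$

Fredholm's formulae are
$$D=\sum_T(-\nu)^{|T|}\theta_T\det\hat S_{T,T},\qquad G_{kl}=(\theta_k\theta_l)^{1/2}\sum_{T\not\ni k,l}(-\nu)^{|T|}\theta_T\det\hat S_{kT,lT}.$$
Substituting equations (A.2) and summing over $T\supset A$ gives the result. Only sets with $|T|<n$ contribute, and $\sum\theta_k<\infty$. So all these series converge absolutely in the norm $[\cdot]_q$.

### A.2. Moment bounds

**Lemma 1.** Let $(\alpha,\gamma)$ range over pairs of lists of length $s$ whose underlying ordered pairs of sets are distinct. For complex coefficients $c_{\alpha\gamma}$,
$$\Big[\sum c_{\alpha\gamma}U_{\alpha,\gamma}\Big]_q\le C^sn^{-s/2}(s!)^{1/2}|c|_p.$$

*Proof.* We may assume that $1\le s\le n$ and that the sum is finite. It equals $\{(n-s)!/n!\}\sum_{i_1<\ldots<i_s}H(Z_{i_1},\ldots,Z_{i_s})$, where
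$$H(Z_1,\ldots,Z_s)=\sum c_{\alpha\gamma}\sum_{\pi,\pi'}\operatorname{sgn}(\pi\pi')\prod_{a=1}^s(Z_a)_{\alpha_{\pi(a)}\gamma_{\pi'(a)}}$$
and $\pi,\pi'$ run over permutations. We claim that $[H]_q\le C^ss!\,|c|_p$.

Let $p=2$. For real $v$, condition (2.4) gives $[\sum_{k\ge1}v_k\eta_{1k}]_q^2\le(1+\kappa)|v|_2^2$. So the condition extends, with a larger constant, to complex arrays and to the index 0. Apply it conditionally to $Z_s,\ldots,Z_1$ in turn, using Minkowski's inequality in $L^{q/2}$ each time. This bounds $[H]_q$ by $C^s$ times the $\ell_2$-norm of the coefficient array of $H$, which is $s!\,|c|_2$.

Let $p=1$. By multilinearity, $H$ is obtained by centring, in each of the $s$ observations, the variable
$$\sum c_{\alpha\gamma}\det(\eta_{a\alpha_b})\det(\eta_{a\gamma_b}).$$
Each centring at most doubles the norm. By Hadamard's inequality and independence, $[\det(\eta_{a\alpha_b})^2]_q\le(Cs)^s\le C^ss!$. The claim follows from the Cauchy–Schwarz inequality.

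For martingale differences $d_i$, the inequalities of Burkholder and Minkowski give $[\sum d_i]_q^2\le C\sum[d_i]_q^2$. Apply this to the sum over $i_s$, condition on $Z_{i_s}$ and use induction on $s$. We obtain $[\sum_{i_1<\ldots<i_s}H]_q^2\le C^s\binom ns[H]_q^2$. The lemma follows, since $n!/(n-s)!\ge(n/e)^s$. ∎

In the rest of this subsection, $\rho$ may be any complex sequence with $|\rho|_1+|\rho|_p^2\le CN$. The products $\rho_A$ satisfy
$$|(\rho_A)_{|A|=d}|_p\le|\rho|_p^d/(d!)^{1/p}\le(CN)^{d/2}/(d!)^{1/2}.\tag{A.3}$$
Define
$$\begin{aligned}F(z,y)&=\sum_T(-y)^{|T|}\rho_T\det\hat S_{T,T}\prod_{l\notin T}(1+\rho_lz)\\&=\sum_A\rho_A\Big\langle(-y\zeta)^{|A|}\prod_{l\notin A}\{1+\rho_l(z-y\zeta)\}\Big\rangle\bar U_{A,A},\end{aligned}$$
where the second equality uses equations (A.2). If $\rho_k=\theta_k/(\lambda-\theta_k)$, expansion in principal minors shows that
$$F(z,y)=\det\big(I-\lambda^{-1}\{(1-z)K+y\hat K\}\big)\big/\det(I-\lambda^{-1}K).\tag{A.4}$$
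For $|y|\le4$, put
$$\beta=n^{-1}\sum_k\rho_k,\qquad y'=\frac y{1-\beta y},\qquad\Omega(z,y)=(1-\beta y)^{n-1}e^{n\beta z}.$$
Note that $|\beta|\le C\varepsilon^2$.

**Lemma 2.** For $|y|\le4$, complex $z$ and integers $d\ge0$,
$$\Big|\Big\langle\zeta^d\prod_{l\notin A}\{1+\rho_l(z-y\zeta)\}\Big\rangle\Big|\le C\,2^{d+|A|}\exp(CN|z-y'|^2)\,|\Omega(z,y)|.\tag{A.5}$$
Furthermore, with probability at least $1-(C\varepsilon)^q$,
$$\sup_{|y|\le2}|F(y',y)/\Omega(y',y)-1|\le\tfrac12.\tag{A.6}$$

*Proof.* For entire $H$, comparison of coefficients gives
$$\langle H\rangle=\frac{n!}{2\pi\mathrm i\,n^n}\oint\zeta^{-n}e^{n\zeta}H(\zeta)\,d\zeta.$$
Use the contour $\zeta=e^{\mathrm i\phi}/(1-\beta y)$, on which $|\zeta|\le2$. Put $\omega=z-y\zeta=z-y'+y'(1-e^{\mathrm i\phi})$. Since $\zeta+\beta\omega=e^{\mathrm i\phi}+\beta z$,
$$\langle H\rangle=\Omega(z,y)\int_{-\pi}^\pi J(\phi)e^{-n\beta\omega}H(\zeta)\,d\phi,\qquad J(\phi)=\frac{n!}{2\pi n^n}\exp\{ne^{\mathrm i\phi}-\mathrm i(n-1)\phi\}.$$
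Here $\int J=1$, and Stirling's formula gives $|J(\phi)|\le n^{1/2}\exp(-n|1-e^{\mathrm i\phi}|^2/2)$.

For complex $v$ we have $|(1+v)e^{-v}|\le e^{|v|^2/2}$ and $|e^{-v}|\le2e^{|v|^2/2}$. Hence
$$\Big|e^{-n\beta\omega}\prod_{l\notin A}(1+\rho_l\omega)\Big|\le2^{|A|}e^{CN|\omega|^2}.\tag{A.7}$$
Also $N|\omega|^2\le2N|z-y'|^2+C\varepsilon^2n|1-e^{\mathrm i\phi}|^2$. For small $\varepsilon$ the last term is absorbed by the decay of $J$, which proves inequality (A.5).

When $A$ is empty, the function in inequality (A.7) equals 1 at $\omega=0$. It differs from 1 by at most $CN^{1/2}|\omega|e^{CN|\omega|^2}$, by Schwarz's lemma if $N|\omega|^2\le1$ and trivially otherwise. So, for $z=y'$, the non-random part of $F/\Omega$ is within $C\varepsilon$ of 1.

By lemma 1 and inequalities (A.3) and (A.5), the part of order $s\ge1$ has $[\cdot]_q$-norm at most $(C\varepsilon)^s$. Thus $[F(y',y)/\Omega(y',y)-1]_q\le C\varepsilon$ for $|y|\le4$. By Cauchy's formula, the supremum of the modulus of an analytic function on a disc is at most twice its average on the concentric circle of double the radius. Markov's inequality now gives inequality (A.6). ∎

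### A.3. Location of the empirical eigenvalues

Return to the sequence $\rho$ of Section 2.2. Put $\sigma=1+\operatorname{Re}\beta$, and note that $|\operatorname{Im}\beta|=h|w|_2^2/n\le h\varepsilon^2$.

Let $Y_k=n^{-1/2}(\eta_{ik}-\bar\eta_k)_{i\le n}$, where $\bar\eta_k$ is the sample mean, and regard $Y_k$ as a vector in the $(n-1)$-dimensional space orthogonal to constants. The matrix $W=\sum_k\theta_kY_kY_k^{\mathrm T}$ has the same positive eigenvalues as $\hat K$.

We open an artificial gap in the spectrum. For $\ell\in\{2,8\}$, put $\theta_k^\pm=e^{\pm2\ell h}\theta_k$ if $|\log\theta_k|<\ell h$, and $\theta_k^\pm=\theta_k$ otherwise. No $\theta_k^\pm$ lies in $(e^{-\ell h},e^{\ell h})$. Define $W_\ell^\pm=\sum_k\theta_k^\pm Y_kY_k^{\mathrm T}$.

**Lemma 3.** With probability at least $1-(C\varepsilon)^q$, we have $|\log(\hat\theta_j/\sigma)|\le4h$, and $W_8^+$ has no eigenvalue in $[\sigma e^{-6h},\sigma e^{6h}]$.

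*Proof.* Let $\theta^*$ be either modified sequence, and let $\lambda^*$ be either of $e^{\pm(\ell-1)h}$. Use an asterisk for quantities computed from these values and the original scores. We have
$$|\lambda^*-\theta_k^*|\ge ch,\qquad|\lambda^*-\lambda|\le Ch,\qquad|\theta_k^*-\theta_k|\le Ch\min(1,\theta_k).$$
It follows that $|\lambda-\theta_k|\le C|\lambda^*-\theta_k^*|$, that $|\rho_k^*|\le C|\rho_k|$, and that
$$|\rho_k^*-\rho_k|=\frac{|\theta_k^*\lambda-\theta_k\lambda^*|}{|\lambda^*-\theta_k^*|\,|\lambda-\theta_k|}\le Chw_k^2.$$
So lemma 2 applies to $\rho^*$. Also $|\beta^*-\beta|\le Ch\varepsilon^2$, whence $|\log\{(1+\beta^*)/\sigma\}|<h$.

Let the real number $y$ increase from 0 to $1/(1+\beta^*)$, so that $y'$ moves from 0 to 1. By results (A.4) and (A.6), the compact self-adjoint operator $\{(1-y')K^*+y\hat K^*\}/\lambda^*$ never has eigenvalue 1. The number of its eigenvalues above 1 is therefore constant. Hence the number of eigenvalues of $\hat K^*$ above $\lambda^*(1+\beta^*)$ equals $\#\{k:\theta_k^*>1\}$.

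This holds for both choices of $\lambda^*$. So $W_\ell^\pm$ has no eigenvalue in $[\sigma e^{-(\ell-2)h},\sigma e^{(\ell-2)h}]$, and has exactly $\#\{k:\theta_k^\pm>1\}$ eigenvalues above this interval. The case $\ell=8$ is the second assertion.

For $\ell=2$, the $j$th eigenvalue of $W_2^+$ exceeds $\sigma$, and that of $W_2^-$ is below $\sigma$. The first assertion follows, because $e^{-4h}W_2^+\le W\le e^{4h}W_2^-$ in the positive semidefinite order. ∎

### A.4. Proof of theorem 1

Work on the event of lemma 3. The matrix $W_8^+-W$ is positive semidefinite, of rank at most $|B|$. By interlacing, $W$ has at most $|B|$ eigenvalues in $[\sigma e^{-6h},\sigma e^{6h}]$. This proves part (c).

*Step 1: truncation error.* Put $\nu_0=1/\{\lambda(1+\beta)\}$. By lemma 3, $|1/\hat\theta_j-\nu_0|\le6h$. Suppose that $|\nu-\nu_0|\le72h$, and take $z=1$ and $y=\lambda\nu$. Then $|y|\le2$ and
$$1-y'=\lambda(1+\beta)(\nu_0-\nu)/(1-\beta y),$$
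so $N|1-y'|^2\le CM$.

The function $\Omega_1(\nu)=\det(I-\lambda^{-1}K)\,\Omega(1,\lambda\nu)$ is non-random and analytic, and has no zero in this disc. Define
$$f=D/\Omega_1,\qquad f_m=D_m/\Omega_1,\qquad g=hG/\Omega_1,\qquad g_m=hG_m/\Omega_1.$$

Divide equations (2.2) and (2.3) by $\det(I-\lambda^{-1}K)$. This changes each $\nu\theta_i$ with $i\in A$ into $y\rho_i$, and each $1-\nu\zeta\theta_i$ into $1+\rho_i(1-y\zeta)$. The prefactor in equation (2.3) acquires modulus $|\lambda|^2w_kw_l$ if $k\ne l$, and $|\lambda\rho_l|$ if $k=l$.

Let the superscript $(s)$ denote the part of order $s$, and put $b_s=e^{CM}(C\varepsilon)^s$. Lemma 1 and inequalities (A.3) and (A.5) give
$$[f^{(s)}]_q\le b_s,\qquad[g_{ll}^{(s)}]_q\le h|\rho_l|b_s,\qquad\Big[\sum_{k\ne l}c_kw_k^{-1}g_{kl}^{(s)}\Big]_q\le hw_lN^{-1/2}b_s|c|_p.$$
In the last bound $|A|$ is $s-1$ or $s-2$, which accounts for the factor $N^{-1/2}$. Lemma 1 applies there because, for fixed $l$, the pair of sets determines both $A$ and $k$.

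For an operator $H$ that vanishes on the null space of $K$, put $\|H\|_*=(\sum_l\|H\psi_l\|_\infty^2)^{1/2}$. This dominates the norm used to define $\Delta_\infty$. Minkowski's inequality in $L^{q/2}$, the definition of $\Gamma$ and Fatou's lemma give
$$[\,\|g^{(s)}\|_{\mathrm{HS}}]_q\le2M^{1/2}b_s,\qquad[\,\|g^{(s)}\|_*]_q\le\Gamma M^{1/2}b_s.$$
Below, the modulus of an operator means the larger of $\|\cdot\|_{\mathrm{HS}}$ and $\Gamma^{-1}\|\cdot\|_*$, the latter being omitted if $\Gamma=\infty$.

Sum over $s$, pass to suprema by Cauchy's formula as in lemma 2, and apply Markov's inequality. The parts of order 0 are non-random, so with probability at least $1-(C\varepsilon)^q$,
$$|f|+|g|\le L=e^{CM}\quad\text{on }|\nu-\nu_0|\le36h,\qquad|f(\nu_0)|\ge\tfrac12.\tag{A.8}$$
The last inequality comes from inequality (A.6), because $y'=1$ at $\nu_0$. Allotting failure probability $2^{-m-1}u^{-q}$ to each $m$, we also have, with probability at least $1-u^{-q}$,
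$$|f-f_m|+|g-g_m|\le\delta=u\,e^{CM}(C\varepsilon)^{m+1}\tag{A.9}$$
on the same disc, for all $m$. The rest of the proof is deterministic.

*Step 2: a lower bound for $f$.* By result (A.8) and Jensen's formula, $f$ has at most $P$ zeros within $18h$ of $\nu_0$, where $P$ is an integer with $1\le P\le CM$. Divide $f$ by the Blaschke product of its zeros in that disc. The quotient has no zeros there, is bounded by $L$, and has modulus at least $\frac12$ at $\nu_0$. By Harnack's inequality, its modulus is at least $e^{-CM}$ within $9h$ of $\nu_0$. In that smaller disc, the Blaschke factor of a zero $\nu_k$ has modulus at least $|\nu-\nu_k|/(27h)$.

From now on use the variable $\xi=(\nu-1/\hat\theta_j)/h$, and let $\xi_k$ correspond to $1/\hat\theta_k$. After enlarging the constant in $L$,
$$|f(\xi)|\ge L^{-1}\prod_k\min(1,|\xi-\xi_k|)\quad\text{for }|\xi|\le3,\qquad|f'(0)|\ge\hat\Pi/L.\tag{A.10}$$
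At most $P$ of the $\xi_k$ satisfy $|\xi_k|\le4$. The second inequality follows from the first on letting $\xi\to0$, since $|\log(\hat\theta_k/\hat\theta_j)|\le2h|\xi_k|$ when $|\xi_k|\le1$.

Choose the constant of the theorem so large that $P\le CM$ and $R_m\ge20\cdot12^PL^5\delta$.

*Step 3: part (a).* Put $r=6(L\delta)^{1/P}$, so that $2r\le R_m^{1/(CM)}\le1$. For every $k$, the average over $x\in(0,r)$ of $\log\min(1,|x-|\xi_k||)$ is at least $\log\{r/(2e)\}$. By result (A.10), there is therefore a circle $|\xi|=x<r$ on which
$$|f|\ge L^{-1}\{r/(2e)\}^P>\delta.$$
Since $f(0)=0$, Rouché's theorem gives a zero of $f_m$ inside this circle. As $\hat\theta_j\le2$, we obtain $\Delta_\theta\le2hr$.

Conversely, a zero of $D_m$ with $|\hat\theta_j\nu-1|\le h$ has $|\xi|\le2$ and $|f(\xi)|\le\delta$. By result (A.10), $\xi$ is within $r$ of some $\xi_k$, and then $|\hat\theta_k\nu-1|\le2hr$.

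*Step 4: part (b).* Here $16L^3\delta\le\hat\Pi^2$, and in particular $\hat\theta_j$ is simple. On $|\xi|\le1$, Cauchy's estimates give $|f''|\le L$, $|g'|\le L$ and $|f'-f_m'|\le\delta$. On the circle $|\xi|=r_1=4L\delta/\hat\Pi$,
$$|f_m(\xi)-f'(0)\xi|\le\delta+Lr_1^2\le2\delta<|f'(0)\xi|.$$
So $f_m$ has exactly one zero $\xi^*$ inside the circle, counting multiplicity. It is real because $D_m$ has real coefficients. Hence $\Delta_\theta\le2hr_1\le hR_m/\hat\Pi$.

Both $|f_m'(\xi^*)-f'(0)|$ and $|g_m(\xi^*)-g(0)|$ are at most $\delta+Lr_1\le5L^2\delta/\hat\Pi$. In particular $|f_m'(\xi^*)|\ge\hat\Pi/(2L)$. The factor $\Omega_1$ cancels at a zero, so
$$\hat P_j=-g(0)/f'(0),\qquad\hat P_{jm}=-g_m(\xi^*)/f_m'(\xi^*).$$
Subtraction gives $|\hat P_{jm}-\hat P_j|\le20L^5\delta/\hat\Pi^3\le R_m/\hat\Pi^3$. ∎

### A.5. Proof of theorem 2

The vectors $Y_k$ are now independent and normal, with mean 0 and covariance $n^{-1}I_{n-1}$. The positive eigenvalues of $W$ are almost surely distinct, since their discriminant is a non-zero polynomial in finitely many of the $Y_k$, given the others.

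Put $r=|B|$, so that $r\le CM\le C\varepsilon^2n$. Write the matrix with columns $\theta_k^{1/2}Y_k$, $k\in B$, in polar form as $QV^{1/2}$. Then
$$W=W_0+QVQ^{\mathrm T},\qquad W_8^+-W=(e^{16h}-1)QVQ^{\mathrm T},$$
where $W_0$ collects the terms with $k\notin B$. By rotation invariance, $V$ is independent of $(Q,W_0)$. On the positive definite $r\times r$ matrices it has the Wishart density
$$\varphi(V)\propto(\det V)^{(n-r-2)/2}\exp\Big(-\tfrac12n\sum_{k\in B}V_{kk}/\theta_k\Big).$$

*Step 1: nearby eigenvectors depend on $V$.* Let $e_a$ be orthonormal eigenvectors of $W$, and put $v_a=Q^{\mathrm T}e_a$. An $(n-1)\times r$ standard normal matrix with $r\le n$ has operator norm above $3n^{1/2}$ with probability at most $e^{-n/2}$. So there is an event $\mathcal E$, of probability at least $1-C\varepsilon$, on which the conclusions of lemma 3 hold and $V$ has operator norm at most $C$.

On $\mathcal E$, if $|\log(\hat\theta_a/\hat\theta_j)|\le h$, then $\hat\theta_a$ is at distance at least $ch$ from the spectrum of $W_8^+$. Therefore
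$$ch\le|(W_8^+-\hat\theta_aI)e_a|_2=(e^{16h}-1)|Vv_a|_2,\qquad\text{so that }|v_a|_2\ge c.\tag{A.11}$$

*Step 2: a bound on inverse spacings.* Condition on $(Q,W_0)$, and fix $i\le n-2$. Give the symmetric matrices the Hilbert–Schmidt inner product. The sum $\Phi(V)$ of the $i$ largest eigenvalues of $W$ is convex and Lipschitz. Its gradient $\sum_{a\le i}v_av_a^{\mathrm T}$ lies between 0 and $I$, and so has norm at most $r^{1/2}$.

On the open set where $\hat\theta_i>\hat\theta_{i+1}$, the function $\Phi$ is smooth. Its second derivative in the direction $H$ is
$$2\sum_{a\le i<b}\frac{(v_a^{\mathrm T}Hv_b)^2}{\hat\theta_a-\hat\theta_b}.$$
The sum of $2(v_a^{\mathrm T}Hv_b)^2$ over an orthonormal basis of directions is $|v_a|_2^2|v_b|_2^2+(v_a^{\mathrm T}v_b)^2$.

The distributional Laplacian of a convex function is a non-negative measure. Extended by 0, the density $\varphi$ is twice continuously differentiable and decays exponentially, because $n-r$ is large. Integration by parts gives
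$$E\sum_{a\le i<b}\frac{|v_a|_2^2|v_b|_2^2}{\hat\theta_a-\hat\theta_b}\le-\int\nabla\Phi\cdot\nabla\varphi\le r^{1/2}\big(E\|\nabla\log\varphi\|_{\mathrm{HS}}^2\big)^{1/2}.$$
Since $\int\nabla^2\varphi=0$, where $\nabla^2$ is the Laplacian,
$$E\|\nabla\log\varphi\|_{\mathrm{HS}}^2=-E\nabla^2\log\varphi=\tfrac14(n-r-2)\,E\{(\operatorname{tr}V^{-1})^2+\operatorname{tr}V^{-2}\}\le Cnr^2.$$
The last step uses $\operatorname{tr}V^{-2}\le(\operatorname{tr}V^{-1})^2$, and the fact that $n/\{\theta_k(V^{-1})_{kk}\}$ is chi-squared with $n-r$ degrees of freedom. As $hn^{1/2}=M^{1/2}/\varepsilon$, we conclude that
$$E\sum_{a\le i<b}\frac{|v_a|_2^2|v_b|_2^2}{\hat\theta_a-\hat\theta_b}\le\frac{CM^2}{h\varepsilon}.\tag{A.12}$$

*Step 3: the product of spacings.* Let $d_l$ be the factor of $\hat\Pi$ with $k=j+l$, and put $d_l=1$ if $j+l<1$. Choose an integer $P$ with $\max(r,M)\le P\le CM$. On $\mathcal E$ we have $d_l=1$ for $|l|>P$, by the proof of theorem 1(c).

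Given $l\ne0$, choose $i$ so as to split the indices from $j$ to $j+l$ as evenly as possible. At least $l^2/4$ pairs of these indices satisfy $a\le i<b$. If $\mathcal E$ holds and $d_l<1$, then by result (A.11) each such pair contributes at least $c/(hd_l)$ to the sum in inequality (A.12). Hence
$$E(1_{\mathcal E}/d_l)\le CP^2/(\varepsilon l^2),\qquad0<|l|\le P.$$
Hölder's inequality, applied to these $2P$ variables, gives
$$E\big(1_{\mathcal E}\,\hat\Pi^{-1/(2P)}\big)\le C\varepsilon^{-1}(P^P/P!)^{2/P}\le C/\varepsilon.$$
By Markov's inequality, $\hat\Pi\ge\varepsilon^{4P}$ with probability at least $1-C\varepsilon$.

Now use theorem 1 with $u=1/\varepsilon$. For a sufficiently large constant in $R_m^*$ we have $R_m/\hat\Pi^3\le R_m^*$. If $R_m^*\le1$, then $R_m\le\hat\Pi^2$, and part (b) of that theorem completes the proof. ∎

### A.6. Proof of theorem 3

Constants may now depend on the eigenvalue sequence, and $p=2$. Under either condition, $\theta_k\asymp k^{-a}$, and there is a constant $k_0$ such that $|\theta_j-\theta_k|\ge c|j^{-a}-k^{-a}|$ for $|k-j|\ge k_0$. For such $k$,
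$$w_k\le Cj/|k-j|\quad(k\le2j),\qquad w_k\le C(j/k)^{a/2}\quad(k>2j).\tag{A.13}$$
Also $w_k\le C/h$ for every $k$. In view of inequality (A.1), we may take
$$N=N(h)=C_1(h^{-2}+j/h),\qquad M=M(h)=C_1(1+jh).$$

*Part (a).* Take $h=\min(m+1,j)/(100j)$. Then $M\le C(m+1)$ and $\varepsilon\le C\tau$, so $R_m\le u(C\tau)^{m+1}$. By theorem 1(b), it suffices to prove that $\log(1/\hat\Pi)=O_p(m+1)$.

Let $\mathcal N(x)$ be the number of $k\ne j$ with $|\log(\hat\theta_k/\hat\theta_j)|<x$. Then
$$\log(1/\hat\Pi)=\int_0^h\mathcal N(x)\,x^{-1}dx.$$
Fix a small $\varepsilon_0>0$, and define $h_0$ by $N(h_0)=\varepsilon_0^2n$. For large $n$ we have $h_0<h$.

By condition (3.1), for $x\le1/100$ at most $Cjx$ indices $k\ne j$ satisfy $|\log(\theta_k/\theta_j)|<8x$. Apply theorem 1(c), which needs only the event of lemma 3, at the resolution $h$ and at all resolutions $2^ih_0<h$. Since $N(2x)\le N(x)/2$, the failure probabilities sum to at most $C\varepsilon_0^q$. Outside these events, $\mathcal N(x)\le Cjx$ on $[h_0,h]$. The integral over that interval is then at most $C(m+1)$.

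If $j=o(n^{1/2})$, then $jh_0\to0$. So $\mathcal N(h_0)=0$ for large $n$, and nothing remains. If $X$ is Gaussian, theorem 2 at the resolution $h_0$ shows that, with probability at least $1-C\varepsilon_0$, the integral over $(0,h_0)$ is at most
$$CM(h_0)\log(1/\varepsilon_0)\le C(m+1)\log(1/\varepsilon_0).$$
Since $\varepsilon_0$ is arbitrary, part (a) follows.

*Part (b).* Take $h=c_0\min(m+1,j)/j$, with $c_0\le1/100$. Choose $c_0$ small and $m_0$ large, so that the exponent $CM$ in theorem 2 is at most $(m+1)/4$ for $m\ge m_0$. Then $\varepsilon\le C\tau$ and $R_m^*\le(C\tau^{3/4})^{m+1}$. For large $n$ this is below $\tau^{m/2}$, even after multiplication by $C(m+1)$.

*Part (c).* It is enough to show that $\Gamma\le C(1+jh)$, since both arguments above absorb a factor $C(m+1)$. For Gaussian data we choose $q>\max\{2,2/(a-1)\}$.

Nikolskii's inequality states that, if $\mathcal J$ consists of $d$ consecutive integers, then the supremum norm of $\sum_{k\in\mathcal J}c_ke^{\pm\mathrm ik\pi t}$ is at most $Cd^{1/q}$ times its norm in $L_q[0,2]$. Taking $q$th moments and using the constraint on $\chi$, we obtain
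$$\Big[\,\big\|\textstyle\sum_{k\in\mathcal J}w_k\chi_k\psi_k\big\|_\infty\Big]_q\le Cd^{1/q}\big(\sum_{k\in\mathcal J}w_k^2\big)^{1/2}.$$

Treat the indices with $|k-j|<k_0$ singly. Split the other $k\le2j$ dyadically according to $|k-j|$, and the other $k>2j$ according to $k/j$. By inequalities (A.13), the supremum in the definition of $\Gamma$ is at most
$$C\Big\{h^{-1}+j\sum_{i\ge0}2^{i(1/q-1/2)}+j^{1/2+1/q}\sum_{i\ge0}2^{i(1/q+1/2-a/2)}\Big\}\le C(h^{-1}+j).$$
Since $N^{-1/2}\le h$ and $|\rho|_2^2\le N$, this gives $\Gamma\le C(1+jh)$. ∎
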